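# OSCILLATION OF A SMOOTHING NEWTON METHOD FOR MINIMIZING A SUM OF EUCLIDEAN NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Zhou [*SIAM J. Optim.*, 11 (2000), pp. 389–410] stated that their smoothing Newton method for a sum of Euclidean norms converges quadratically whenever no norm vanishes at some accumulation point. We show that it need not converge at all. For every admissible choice of parameters we construct a sum of four norms, with a segment of minimizers, on which the iterates oscillate from an open set of starting points. Every step is a unit step, no norm vanishes at any accumulation point, and the residual decreases only linearly. For sufficiently small initial smoothing parameters the same occurs in a planar location problem with three collinear points. With two points, suitable starting points produce every left–right pattern that has no three consecutive equal terms. We also prove that the statement of Qi and Zhou becomes true, even for nonisolated solutions, if "accumulation point" is replaced by "limit."

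**Key words.** sum of norms, smoothing Newton method, nonisolated solutions, nonconvergence, Euclidean facility location

**AMS subject classifications.** 90C30, 65H10, 90B85

## 1. Introduction.

Given $b_i\in\mathbb R^d$ and $A_i\in\mathbb R^{n\times d}$, we are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x)=\sum_{i=1}^m\|r_i(x)\|,\qquad r_i(x)=b_i-A_i^Tx. \tag{1.1}$$

As in [9], each $A_i$ has rank $d$, the matrix $A=[A_1,\dots,A_m]$ has rank $n$, and $n\le m(d-1)$. The best known special case is the Euclidean single facility location (ESFL), or Fermat–Weber, problem.

Newton methods for (1.1) have a long history; see Overton [6]. Qi and Zhou [9] adapted the smoothing Newton method of [7] to the optimality system of (1.1). Their method uses one parameter $t$ both for smoothing and for Tikhonov regularization, and steers $t$ toward a multiple of the squared residual. Later, Qi, Sun, and Zhou [8] gave uniqueness theorems and another primal-dual method, and Zhou, Toh, and Sun [12] obtained quadratic convergence without strict complementarity.

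Theorem 4.6(iii) of [9] gives convergence of the primal iterates when the minimizer is unique. Theorem 4.11 of [9], which is specialized to the ESFL problem in its Theorem 5.1(ii), does not assume uniqueness. It asserts the following.

> (S) If no $r_i$ vanishes at some accumulation point of the iterates, then the entire sequence converges to that point quadratically.

The proof has an elementary gap. The last step of [9, Proposition 4.9] needs the matrix called $A\bar B$ there to have rank $n$, and this fails when the minimizer is not unique. But the gap does not decide whether (S) is true. Near a solution at which no norm vanishes, the solution set is affine and a Lipschitz error bound holds. Under an error bound, the Levenberg–Marquardt method with the squared residual as its parameter converges quadratically [11]. So does a regularized Newton method for convex problems [4]. Lee and Wright [3] prove convergence of the iterates for a range of regularization exponents, namely $(0,3/2)$ when the error bound and the Jacobian are Lipschitz.

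In the negative direction, Rebjock and Boumal [10] show that nonisolated minima can fail to capture Newton and trust-region iterates. Bolte and Pauwels [2] construct smooth convex functions whose continuous Newton flow has no limit. These examples concern neither sums of norms nor the method of [9], and we know of no earlier counterexample to (S).

We disprove (S) and determine what can be retained. We allow the square of the residual to be replaced by any power $\nu>1$, so that $\nu=2$ is the method of [9]. Call a solution *smooth* if no norm vanishes there.

1. For every $\nu\ge2$ and all admissible parameters there is an instance with $(m,n,d)=(4,3,2)$ on which the iterates have no limit, for an open set of starting points. The iterates are bounded, all their accumulation points are smooth solutions, and the residual converges only linearly (Theorem 5.2).
2. When the initial smoothing parameter is small enough, this also happens in planar ESFL problems. Three points give an open set of such starting points, and two points give uncountably many patterns of oscillation (Theorems 6.1 and 6.2).
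3. These examples are sharp in three respects (Theorem 3.3). For $\nu=2$, a run that converges to a smooth solution does so quadratically. For $1<\nu\le2$, a bounded run that accumulates only at smooth solutions has an at least linearly convergent residual. For $1<\nu<2$, such a run converges, although not quadratically.

Section 2 recalls the method, and section 3 contains the positive results. In section 4 we reduce the method, near a segment of solutions, to a rational map on a projective space. Sections 5 and 6 construct the examples from orbits of this map, and section 7 has closing remarks.

Throughout, $a\asymp b$ means that $a/b$ lies between two positive constants. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. Some preliminaries.

For $t>0$ and $s\in\mathbb R^d$ let

$$p(t,s)=\frac{s}{q(t,s)},\qquad q(t,s)=t\ln\Big(e^{1/t}+e^{\sqrt{\|s\|^2+t^2}/t}\Big),$$

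and let $p(0,\cdot)$ be the projection onto the unit ball. For $z=(t,x,y)$ with $t\geq 0$ and $y=(y_1,\dots,y_m)\in\mathbb R^{md}$, put $s_i=y_i+r_i(x)$ and

$$G(z)=\big(Ay-tx,\ y_1-p(t,s_1),\dots,y_m-p(t,s_m)\big),\qquad H(z)=(t,G(z)),\qquad h=\|H(z)\|.$$

We use two facts from [9, section 2, Proposition 3.1, and Lemma 4.1].

* The zeros of $H$ are the points $(0,x,y)$ with $x$ optimal for (1.1) and $y$ optimal for its dual. Equivalently, $Ay=0$, $\|y_i\|\le1$, and $r_i(x)=\|r_i(x)\|y_i$ for all $i$.
* For $t>0$, the Jacobian $p_s$ is symmetric with eigenvalues in $(0,1)$, and $H'(z)$ is nonsingular.

The parameters $\delta,\gamma\in(0,1)$, $\sigma\in(0,1/2)$, and $\bar t>0$ are *admissible* if $\eta:=\gamma\bar t<1$.

**ALGORITHM 2.1** ([9, Algorithm 4.1] when $\nu=2$). *Start from $z^0=(\bar t,x^0,y^0)$. Given $z=z^k$, set $t^+=\eta\min\{1,h^\nu\}$ and solve*

$$H(z)+H'(z)\Delta z=(t^+,0,0). \tag{2.1}$$

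*Set $z^{k+1}=z+\lambda_k\Delta z$, where $\lambda_k$ is the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ such that*

$$\|H(z+\lambda\Delta z)\|^2\le[1-2\sigma(1-\eta)\lambda]h^2. \tag{2.2}$$

Since $t\le h$ and $t^+\le\eta h$, the derivative of $h^2$ along $\Delta z$ is at most $-2(1-\eta)h^2$. Hence $\lambda_k$ exists. The residuals $h_k=\|H(z^k)\|$ decrease, so by induction $0<t^+\le t\le\bar t$ at every iterate. We write $z^+=z+\Delta z$, $r_i^+=r_i(x^+)$, and

$$R_i=\|s_i\|,\qquad e_i=s_i/R_i,\qquad \Pi_i=I-e_ie_i^T.$$

The second block of (2.1) reads

$$Ay^+=t^+x+t\Delta x. \tag{2.3}$$

**LEMMA 2.2.** *For each $c>0$ there is $c'>0$ such that, if $R_i\ge1+c$ and $0<t\le c'R_i$, then $p(t,s_i)=e_i+O(t^2/R_i^2)$. At an iterate satisfying these conditions,*

$$y_i^+=e_i+\frac{\Pi_ir_i^+}{R_i-1}+\frac{t^2}{R_i^2}\Big(\pi_i+\frac{C_ir_i^+}{R_i}\Big). \tag{2.4}$$

*The vector $\pi_i$ and the matrix $C_i$ do not involve $(x^+,y^+)$. Their norms and the implied constant are bounded in terms of $c$. The total coefficient $W_i$ of $r_i^+$ in (2.4) is symmetric positive semidefinite.*

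*Proof.* Drop the index. With $S=\sqrt{R^2+t^2}$ we have

$$q=S+t\ln\big(1+e^{-(S-1)/t}\big),\qquad S-1\ge \frac{c}{1+c}R. \tag{2.5}$$

Thus $q-R=O(t^2/R)$, $q_R-1=O(t^2/R^2)$, and $q_t=O(t/R)$. It follows that

$$p=e+O(t^2/R^2),\qquad p_s=\Pi/R+O(t^2/R^3),\qquad p_t=O(t/R^2).$$

The Newton equation is $y^+=p+p_s(y^++r^+-s)+p_t(t^+-t)$. As $\Pi s=0$, it becomes

$$(I-p_s)y^+=e+p_sr^++O(t^2/R^2).$$

For small $c'$ we have $(I-p_s)^{-1}=I+\Pi/(R-1)+O(t^2/R^3)$. This gives (2.4), with $W=(I-p_s)^{-1}-I\succeq0$. ∎

A *smooth solution* is a zero $z^*=(0,x^*,y^*)$ of $H$ with $r_i(x^*)\ne0$ for all $i$. At such a point $y_i^*=e_i^*=r_i(x^*)/\|r_i(x^*)\|$, and $y^*$ is the only dual solution. Moreover $R_i^*>1$. By (2.5), $H$ is therefore $C^\infty$ near $z^*$, up to and including the boundary $t=0$.

**DEFINITION 2.3.** *A run of Algorithm 2.1* oscillates *if it is bounded, all its accumulation points are smooth solutions, $\lambda_k=1$ for all $k$, the sequence $\{x^k\}$ has no limit, and $\liminf h_{k+1}/h_k>0$.*

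By (2.2), an oscillating run needs $\Theta(\log(1/\varepsilon))$ iterations to reach $h_k\le\varepsilon$. Statement (S) would give $O(\log\log(1/\varepsilon))$.

## 3. Convergence near a smooth solution.

Let $z^*$ be a smooth solution. Put

$$N=\{\dot x:\ \Pi_i^*A_i^T\dot x=0\text{ for all }i\}=\ker\nabla^2f(x^*),\qquad \mathcal N=\{0\}\times N\times\{0\},$$

and let $P$ be the orthogonal projector onto $N$. These objects depend only on $y^*$, so they are the same at all smooth solutions. We use the standard device of splitting the step along $N$ and $N^\perp$. Constants in this section may depend on the instance, on $z^*$, and on the parameters.

**LEMMA 3.1.** *Near $z^*$, the map $H$ vanishes on $z^*+\mathcal N$, and $\operatorname{dist}(z,z^*+\mathcal N)=O(h)$.*

*Proof.* For small $\dot x\in N$, each $r_i(x^*+\dot x)$ is a positive multiple of $y_i^*$. This proves the first claim.

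Suppose that $H'(z^*)(\dot t,\dot x,\dot y)=0$. Then $\dot t=0$, $A\dot y=0$, and $\dot y_i=-\Pi_i^*A_i^T\dot x/\|r_i(x^*)\|$. From $\dot x^TA\dot y=0$ we get $\dot x\in N$ and $\dot y=0$. Hence $H'(z^*)$ is injective on $\mathcal N^\perp$. If $\bar z$ is the projection of $z$ onto $z^*+\mathcal N$, then $H(z)=(H'(z^*)+o(1))(z-\bar z)$, which proves the second claim. ∎

**LEMMA 3.2.** *Let $1<\nu\le2$. There is $\rho>0$ such that every iterate $z$ near $z^*$ has the following properties.*

(i) *$\Delta z=(0,P\Delta x,0)+O(h)$, where $\|P\Delta x\|\le Ct^+/t$ and $P\Delta x=-(t^+/t)Px+O(h^2/t)$.*

(ii) *If $0<\lambda\le1$ and $\lambda\|\Delta z\|\le\rho$, then (2.2) holds and*

$$\|H(z+\lambda\Delta z)\|\le\big(1-\lambda+\lambda h^{\nu-1}+C\lambda^2\|\Delta z\|\big)h. \tag{3.1}$$

*Proof.* (i) Substituting (2.4) into (2.3) gives $(B+tI)\Delta x=g-t^+x$, where

$$B=\sum_iA_iW_iA_i^T\succeq0,\qquad g=\sum_iA_i\Big(e_i-y_i^*+\frac{\Pi_ir_i}{R_i-1}\Big)+O(t^2).$$

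By Lemma 3.1, each of $e_i-y_i^*$, $\Pi_ir_i$, and $\Pi_iA_i^TP$ is $O(h)$. The range of $A_i^TP$ lies in the line through $y_i^*$, and $(y_i^*)^T(e_i-y_i^*)=-\|e_i-y_i^*\|^2/2$. Consequently

$$g=O(h),\qquad Pg=O(h^2),\qquad BP=O(h),\qquad PBP=O(h^2).$$

The matrix $B$ is close to $\nabla^2f(x^*)$, so it is uniformly positive definite on $N^\perp$. Eliminating $(I-P)\Delta x$ leaves

$$S\,P\Delta x=-t^+Px+O(h^2),$$

where the Schur complement $S$ satisfies $S\succeq tI$ and $S=tI+O(h^2)$ on $N$. For $h\le1$ we have $h^2\le t^+/\eta$. Thus $\|P\Delta x\|\le Ct^+/t\le C$, and then $tP\Delta x=-t^+Px+O(h^2)$. Back substitution gives $(I-P)\Delta x=O(h)$, and (2.4) gives $\Delta y=O(h)$. Finally, $|\Delta t|\le t\le h$.

(ii) For small $\rho$, the segment from $z$ to $z+\lambda\Delta z$ stays near $z^*$. By (i) and Lemma 3.1 it stays within $O(h)$ of $z^*+\mathcal N$. On that affine set, $H''[\dot z,\dot z]=0$ for $\dot z\in\mathcal N$. The step $\Delta z$ is bounded, and its component in $\mathcal N^\perp$ is $O(h)$. Therefore $H''[\Delta z,\Delta z]=O(h\|\Delta z\|)$ along the segment, and Taylor's formula yields (3.1).

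Shrink $\rho$ and the neighborhood until $h^{\nu-1}+C\rho\le1-2\sigma$. The right side of (3.1) is then at most $(1-2\sigma\lambda)h$, which implies (2.2). ∎

**THEOREM 3.3.** *Let $\{z^k\}$ be generated by Algorithm 2.1 with $1<\nu\le2$.*

(i) *If $\nu=2$ and $\{z^k\}$ converges to a smooth solution, then it converges Q-quadratically.*

(ii) *If a smooth solution $z^*$ is an accumulation point and $x^*$ is the only minimizer of $f$, then $z^k\to z^*$.*

(iii) *If $\{z^k\}$ is bounded and all its accumulation points are smooth solutions, then $\limsup h_{k+1}/h_k<1$. If in addition $\nu<2$, then $\{z^k\}$ converges.*

(iv) *If $\nu<2$, then $\{z^k\}$ does not converge quadratically to any zero of $H$.*

*Proof.* By Lemma 3.2(ii), near a smooth solution $z^*$,

$$\lambda_k\ge\min\{1,\delta\rho/\|\Delta z^k\|\}. \tag{3.2}$$

We first show that $z^k\to z^*$ provided that some subsequence satisfies both $z^k\to z^*$ and $z^{k+1}-z^k\to0$. Put $d_k=\|\Delta z^k\|+h_k^{\nu-1}$. By (3.2), $d_k\to0$ along the subsequence. Whenever $z^k$ is near $z^*$ and $d_k$ is small, Lemma 3.2 gives $\lambda_k=1$, $t_{k+1}=\eta h_k^\nu$, and

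$$h_{k+1}\le Ch_kd_k,\qquad \|\Delta z^{k+1}\|\le C\big(h_{k+1}+(h_{k+1}/h_k)^\nu\big).$$

Since $h_k\le h_k^{\nu-1}\le d_k$, we obtain

$$d_{k+1}\le Cd_k^\nu. \tag{3.3}$$

Starting from a late member of the subsequence, $d_k$ therefore at least halves at every step, and the iterates never leave the neighborhood. They converge, and the limit must be $z^*$.

(i) The preceding argument applies, so (3.3) holds for all large $k$. By (2.1), $(1-\eta)h_k\le C\|\Delta z^k\|$. Hence $\|\Delta z^{k+1}\|\le C\|\Delta z^k\|^2$. It follows that $\|z^k-z^*\|/\|\Delta z^k\|\to1$, which proves the claim.

(ii) By Lemma 3.1, $N=\{0\}$. Thus $\Delta z^k=O(h_k)$ near $z^*$, and the preceding argument applies.

(iii) Finitely many of the neighborhoods in Lemma 3.2 contain all late iterates. So $\Delta z^k$ is bounded, and by (3.2), $\lambda_k$ is bounded away from zero. The first claim now follows from (2.2).

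Let $\nu<2$, and suppose that there is no limit. By the first part of the proof, $\liminf\|z^{k+1}-z^k\|>0$. On the other hand, $h_k^2/t_k\le h_k^{2-\nu}/\eta\to0$. With $\alpha_k=\lambda_kt_k^+/t_k\in(0,1]$, Lemma 3.2(i) gives $z^{k+1}-z^k=-\alpha_k(0,Px^k,0)+o(1)$. Therefore

$$\|Px^{k+1}\|=\|Px^k\|-\|z^{k+1}-z^k\|+o(1).$$

This is impossible for a nonnegative sequence.

(iv) If $t_k\to0$, then eventually $t_{k+1}\ge\eta t_k^\nu$. Hence $t_k\ge\exp(-C\nu^k)$, which excludes quadratic convergence. ∎

For $\nu=2$ the term $h^2/t$ in Lemma 3.2(i) is bounded, but nothing forces it to tend to zero. The remaining sections exploit this.

## 4. A reduced iteration.

From now on $d=2$. Let $\ell_i(w)=\ell_i(0)+g_iw$ be affine functions of $w\in\mathbb R$, with $g_i\ne0$ and $\sum_ig_i=0$. Assume that the interval $J=\{w:\ell_i(w)>0\text{ for all }i\}$ is nonempty. Let $c_1,\dots,c_m$ be nonzero vectors that span $\mathbb R^{n-1}$. For $0<\kappa\le1$, define an instance of (1.1) by

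$$x=\kappa(w,u),\qquad r_i(x)=\kappa^{-1}\big(\ell_i(w),\,c_i^Tu\big). \tag{4.1}$$

The points with $t=0$, $w\in J$, $u=0$, and $y_i=(1,0)$ are smooth solutions. Write $y_i=(y_{i1},v_i)$ and $\xi=(u,v)$. For $0\le\kappa\le1$ put

$$\theta_i=\frac{c_i^Tu+\kappa v_i}{\ell_i(w)+\kappa},\qquad E(w,\xi)=\|v-\theta\|.$$

The *reduced system* at $(w,\xi)$ is the following linear system for $(D,\hat u,\hat v)$:

$$\ell_i(w)\hat v_i=c_i^T\hat u-g_i\theta_iD\quad(1\le i\le m),\qquad \sum_ic_i\hat v_i=0,\qquad \sum_ig_i\big(\tfrac12\theta_i^2-\theta_i\hat v_i\big)=0. \tag{4.2}$$

When it is nonsingular, let $\Phi_\kappa(w,\xi)=(w+D,\hat\xi)$ with $\hat\xi=(\hat u,\hat v)$. Multiplying $\xi$ by a nonzero scalar multiplies $\hat\xi$ by that scalar and leaves $D$ unchanged. Thus the step along the solution segment does not shrink as the segment is approached.

The *state* $[w,\xi]$ consists of $w$ and the line through $\xi\ne0$. Where $\hat\xi\neq0$, the map $\Phi_\kappa$ also acts on states. We measure distances between states with any standard product metric.

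Let $\mathcal K\subset[0,1]$ be compact. A compact set $\mathcal C$ of states is *regular* if, on $\mathcal C$ and for all $\kappa\in\mathcal K$, the system (4.2) is nonsingular and $w,\,w+D\in J$. It is *$\varrho$-reducing* if, in addition,

$$0<E(\Phi_\kappa(w,\xi))\le\varrho E(w,\xi).$$

**LEMMA 4.1.** *Let $\mathcal C$ be regular, let $0<\kappa\in\mathcal K$, and let $\varepsilon$ be sufficiently small. Suppose that an iterate $z$ has its state in $\mathcal C$ and satisfies*

$$a:=\|\xi\|\le\varepsilon,\qquad \kappa|y_{i1}-1|\le\varepsilon\ \ (1\le i\le m),\qquad \kappa t\le\varepsilon a^2. \tag{4.3}$$

*Then*

$$w^+=w+D+O(\varepsilon),\qquad \xi^+=\hat\xi+O(\varepsilon a),\qquad y_{i1}^+=1+O(a^2),$$

$$\|G(z)\|\ge E(w,\xi)-O(\varepsilon a),\qquad \|G(z^+)\|=E(\Phi_\kappa(w,\xi))+O(\varepsilon a).$$

*The constants and the threshold for $\varepsilon$ depend only on $\mathcal C$, $\mathcal K$, and the data $\ell_i,c_i$.*

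*Proof.* Let $\mathcal O(b)$ denote an affine function of the unknowns $(\Delta w,u^+/a,v^+/a)$ whose coefficients are $O(b)$. The vector $\kappa s_i=(\ell_i+\kappa y_{i1},\,c_i^Tu+\kappa v_i)$ has slope $\vartheta_i=\theta_i+O(\varepsilon a)$. Also $\kappa(R_i-1)=\ell_i+O(\varepsilon)$ and $t/R_i=O(\varepsilon a^2)$. Hence Lemma 2.2 applies, and the last term of (2.4) is $\mathcal O(\varepsilon a^2)$.

The second component of (2.4) is

$$v_i^+=\frac{\vartheta_i}{\sqrt{1+\vartheta_i^2}}+\frac{c_i^Tu^+-\vartheta_i(\ell_i+g_i\Delta w)}{(1+\vartheta_i^2)\,\kappa(R_i-1)}+\mathcal O(\varepsilon a^2)=\frac{c_i^Tu^+-g_i\theta_i\Delta w}{\ell_i}+\mathcal O(\varepsilon a).$$

The inner product of (2.4) with $e_i$ gives

$$y_{i1}^+=\sqrt{1+\vartheta_i^2}-\vartheta_iv_i^++\mathcal O(\varepsilon a^2)=1+\tfrac12\theta_i^2-\theta_iv_i^++\mathcal O(\varepsilon a^2).$$

Since $Ay^+=-\kappa^{-2}(\sum g_iy_{i1}^+,\sum c_iv_i^+)$, equation (2.3) shows that both sums are $\mathcal O(\kappa^3t)$, hence $\mathcal O(\varepsilon a^2)$. Use $\sum g_i=0$, and divide the equations by $a$ or $a^2$ as appropriate. The result is an $O(\varepsilon)$ perturbation of (4.2) at $(w,\xi/a)$. That system is uniformly nonsingular by compactness, so the first three estimates follow.

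The second component of $y_i-p(t,s_i)$ is $v_i-\theta_i+O(\varepsilon a)$. This gives the lower bound on $\|G(z)\|$. At $z^+$, equation (2.3) gives $Ay^+-t^+x^+=(t-t^+)\Delta x=O(\kappa t)$. By Lemma 2.2,

$$y_i^+-p(t^+,s_i^+)=\big(0,\,v_i^+-\theta_i(w^+,\xi^+)\big)+O(a^2).$$

The last estimate follows. ∎

**PROPOSITION 4.2.** *Fix $\sigma$ and $\eta_0<1$, and let $\mathcal C$ be $\varrho$-reducing with $\varrho^2<(1-\eta_0)(1-2\sigma)$. For every $\varepsilon'>0$ there is $\varepsilon_1>0$ with the following property. Suppose that $\nu\ge2$, $\eta\le\eta_0$, $0<\kappa\in\mathcal K$, and some iterate $z^j$ satisfies*

$$\|\xi^j\|<\varepsilon_1,\qquad \kappa|y_{i1}^j-1|<\varepsilon_1\ \ (1\le i\le m),\qquad \kappa\bar t<\varepsilon_1\|\xi^j\|^2. \tag{4.4}$$

(i) *If the states of $z^j,\dots,z^k$ lie in $\mathcal C$, then $\lambda_j=\dots=\lambda_k=1$, and the state of $z^{k+1}$ is within $\varepsilon'$ of $\Phi_\kappa[w^k,\xi^k]$.*

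(ii) *If the states lie in $\mathcal C$ for all $k\ge j$, then the run is bounded, all its accumulation points are smooth solutions, and $\liminf h_{k+1}/h_k>0$.*

*Proof.* Renumber so that $j=0$, and write $E_k=E(w^k,\xi^k)$. On $\mathcal C$ we have $E\asymp E\circ\Phi_\kappa\asymp\|\xi\|$. We may take $\varepsilon_1$ so small that $E_0\le1$. Choose $\varrho_1>\varrho$ with $\varrho_1^2<(1-\eta_0)(1-2\sigma)$.

By Lemma 4.1 we can fix $\varepsilon>0$ and $\varrho_0\in(0,1)$ with the following property. If $z$ has its state in $\mathcal C$ and satisfies (4.3), then the state of $z^+$ is within $\varepsilon'$ of $\Phi_\kappa[w,\xi]$, and

$$\varrho_0E\le E^+\le\varrho_1E,\qquad \|G(z^+)\|\le\varrho_1\|G(z)\|,\qquad \tfrac12E^+\le\|G(z^+)\|\le2E^+. \tag{4.5}$$

In that case $\|H(z^+)\|^2\le(\eta^2+\varrho_1^2)h^2$. The unit step is then accepted, because

$$1-2\sigma(1-\eta)-\eta^2=(1-\eta)(1+\eta-2\sigma)\ge(1-\eta_0)(1-2\sigma). \tag{4.6}$$

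It remains to propagate (4.3), which holds at $z^0$ if $\varepsilon_1\le\varepsilon$. Assume that it holds at $z^0,\dots,z^k$ and that their states lie in $\mathcal C$. For $0\le l\le k$,

$$h_{l+1}\le\eta_0\min\{1,h_l^2\}+2E_{l+1},\qquad E_{l+1}\le\varrho_1^{\,l+1}.$$

So $h_1\le3$ and $h_{l+1}\le\eta_0h_l+2\varrho_1^{\,l+1}$. Hence there is $l_0\ge1$, depending only on $\eta_0,\varrho_0,\varrho_1$, such that $h_l\le\varrho_0/2$ for $l_0\le l\le k$. For these $l$,

$$\frac{h_{l+1}}{E_{l+1}}\le\frac12\,\frac{h_l}{E_l}+2.$$

For $1\le l\le\min\{l_0,k+1\}$ we have $h_l\le3$ and $E_l\ge\varrho_0^{\,l_0}E_0$. Together these bounds give

$$h_l\le4\varrho_0^{-l_0}E_l/E_0\qquad(1\le l\le k+1). \tag{4.7}$$

It follows, also when $k=0$, that

$$\kappa t_{k+1}\le\kappa\bar t\min\{1,h_k^2\}\le C\kappa\bar t\,(E_{k+1}/E_0)^2\le C\varepsilon_1\|\xi^{k+1}\|^2.$$

If the state of $z^{k+1}$ lies in $\mathcal C$, we also have $\|\xi^{k+1}\|\le CE_0\le C\varepsilon_1$ and $|y_{i1}^{k+1}-1|\le C\varepsilon_1^2$. The constants do not depend on $k$ or $\varepsilon_1$. So (4.3) holds at $z^{k+1}$ once $\varepsilon_1$ is small, and (i) is proved.

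In case (ii), $\xi^k\to0$, $y_{i1}^k\to1$, and $t_k\to0$, while $w^k$ stays in a compact subset of $J$. By (4.5) and (4.7), $h_{k+1}\ge\varrho_0E_k/2\ge cE_0h_k$ for $k\ge1$. ∎

An *attracting two-cycle* of a smooth map is a pair of points, exchanged by the map, at which the derivative of the second iterate has spectral radius less than one. By the implicit function theorem it persists under small smooth perturbations. Its points have arbitrarily small compact neighborhoods $\mathcal C_0,\mathcal C_1$, each of which is mapped into the interior of the other. We call these *trapping neighborhoods*.

## 5. A counterexample for all parameter values.

For $\kappa=0$, the system (4.2) does not involve $v$. Put $M(w)=\sum_ic_ic_i^T/\ell_i(w)$. Its last two equations become

$$M\hat u+DM'u=0,\qquad -\tfrac12u^TM'u+u^TM'\hat u+\tfrac12Du^TM''u=0.$$

So (4.2) is nonsingular when the denominator below is nonzero, and

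$$D=\frac{u^TM'u}{u^T(M''-2M'M^{-1}M')u},\qquad \hat u=-DM^{-1}M'u. \tag{5.1}$$

We first find a cycle of a limiting form of this map.

**LEMMA 5.1.** *There are symmetric $2\times2$ matrices $M_0\succ0$, $F\succ0$, and $K$, with $K$ indefinite, such that the following holds for $Q(w)=F/w+wK$. The map*

$$[w,u]\mapsto[\,w+D,\ -DM_0^{-1}Q'(w)u\,],\qquad D=\frac{u^TQ'(w)u}{u^TQ''(w)u}, \tag{5.2}$$

*has an attracting two-cycle whose $w$-coordinates are distinct and positive.*

*Proof.* Let $\mu$ be large and let $\zeta\in[1/10,1/5]$. Define, in this order,

$$w_0=\frac1{\mu^2-1},\qquad w_1=\mu^2w_0=w_0+1,\qquad U=1+\frac{\mu^2(\mu^2+1)}2,\qquad V=1+\frac{\mu^2+1}{2\mu^4},$$

$$\beta=\zeta\mu,\qquad \tilde\beta=\sqrt{\tfrac12(3\mu^2-1)(\beta^2+U)},\qquad \phi=\frac{\tilde\beta-\beta}{\mu^3},$$

$$\alpha=\phi\,\frac{\mu^2+1}{2\mu}-\beta,\qquad \tilde\alpha=\alpha+\phi\mu^{-3},\qquad \Gamma=\alpha\beta-1.$$

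As $\mu\to\infty$ we have, uniformly in $\zeta$, $\phi\to\sqrt3/2$ and $\alpha/\mu\to\sqrt3/4-\zeta>0$. Hence the matrices

$$M_0=\begin{pmatrix}\alpha&-1\\-1&\beta\end{pmatrix},\qquad S=\begin{pmatrix}1&\phi\mu^3\\ \phi\mu^3&\mu^6\end{pmatrix},\qquad F=\tfrac12w_0^3S$$

are positive definite for large $\mu$. For any $K$,

$$Q''(w_0)=S,\qquad Q''(w_1)=\mu^{-6}S,\qquad Q'(w_1)-Q'(w_0)=\frac{\mu^2+1}{2\mu^4}S.$$

We can therefore choose $K$ so that

$$Q'(w_0)=\begin{pmatrix}1&-\beta\\-\beta&-U\end{pmatrix},\qquad Q'(w_1)=\begin{pmatrix}V&\alpha\\ \alpha&-1\end{pmatrix}.$$

Then $K_{11}=1+w_0/2>0$ and $K_{22}=-1+w_1/2<0$, so $K$ is indefinite.

At $w=w_0$, $u=(1,0)$ we get $D=1$, and the new vector is $(0,1)$. At $w=w_1$, $u=(0,1)$ we get $D=-1$, and the new vector is $(1,0)$. These two states form a cycle.

Use the charts $u=(1,\chi)$ and $u=(\chi,1)$ at the two states, and note that $Q'''=-3Q''/w$. Differentiating (5.2) with respect to $(w,\chi)$ gives the Jacobians

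$$T_0=\begin{pmatrix}3\mu^2-1&-2\tilde\beta\\-\tilde\beta/\Gamma&(\beta^2+U)/\Gamma\end{pmatrix},\qquad T_1=\begin{pmatrix}3\mu^{-2}-1&2\tilde\alpha\\ \tilde\alpha/\Gamma&(\alpha^2+V)/\Gamma\end{pmatrix}.$$

The choice of $\tilde\beta$ makes $\det T_0=0$. Moreover,

$$\operatorname{tr}(T_1T_0)=(3\mu^2-1)(3\mu^{-2}-1)-\frac{4\tilde\alpha\tilde\beta}{\Gamma}+\frac{(\beta^2+U)(\alpha^2+V)}{\Gamma^2},$$

and so

$$\mu^{-2}\operatorname{tr}(T_1T_0)\to-3-\frac{2\sqrt3}{\zeta}+\frac1{2\zeta^2}.$$

This limit is $47-20\sqrt3>0$ at $\zeta=1/10$ and $19/2-10\sqrt3<0$ at $\zeta=1/5$. For a fixed large $\mu$, the trace therefore vanishes at some $\zeta$. For that $\zeta$ the matrix $T_1T_0$ is nilpotent. ∎

**THEOREM 5.2.** *Let $\nu\ge2$, and let $\delta,\gamma,\sigma,\bar t$ be admissible. There are an instance of (1.1) with $(m,n,d)=(4,3,2)$ and an open set of starting points $(x^0,y^0)$, which contains points with $y^0=0$, such that every run of Algorithm 2.1 from this set oscillates.*

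*Proof. Step 1: the instance.* Take $M_0,F,K$ from Lemma 5.1. Factoring $F$, and diagonalizing $M_0$ and $K$ simultaneously, we can write

$$F=c_1c_1^T+c_2c_2^T,\qquad M_0=n_3n_3^T+n_4n_4^T,\qquad K=k_3n_3n_3^T+k_4n_4n_4^T,$$

with $k_3>0>k_4$. Let $(g_1,\dots,g_4)=(1,1,-3,1)$ and $\ell_1=\ell_2=w$. For $i=3,4$ and a small $\tau>0$, put

$$\beta_i=-g_i/k_i>0,\qquad \ell_i=\beta_i/\tau+g_iw,\qquad c_i=\sqrt{\beta_i}\,n_i/\tau.$$

For small $\tau$ the interval $J$ contains $w_0$ and $w_1$, and

$$M(w)=\frac Fw+\sum_{i=3,4}\frac{n_in_i^T}{\tau(1-\tau k_iw)}=\frac{M_0}\tau+Q(w)+\tau\tilde Q(w,\tau),$$

where $\tilde Q$ is smooth up to $\tau=0$.

*Step 2: the cycle.* Near the cycle of Lemma 5.1, the pair $(D,\hat u/\tau)$ in (5.1) is smooth up to $\tau=0$, where it agrees with (5.2). So for small $\tau$, the map on $[w,u]$ defined by (5.1) has an attracting two-cycle.

The map $\Phi_0$ first forgets $v$ and then solves (4.2). Composing these two operations in the opposite order gives (5.1), and reversing the order does not change the nonzero eigenvalues at a cycle. Hence $\Phi_0$ also has an attracting two-cycle, with distinct $w$-coordinates.

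We next estimate $E$ along this cycle as $\tau\to0$. All the vectors $c_i/\ell_i$ are bounded, $1/\ell_3$ and $1/\ell_4$ are $O(\tau)$, and $\hat u=O(\tau\|u\|)$. By (4.2), up to errors $O(\tau\|u\|)$, we have $\hat v_i=-Dc_i^Tu/w^2$ for $i=1,2$, while $\hat v_3$, $\hat v_4$, and the new $\theta_i$ vanish. Thus

$$E(\Phi_0(w,\xi))=|D|\,w^{-2}\sqrt{u^TFu}+O(\tau\|u\|)\asymp\|u\|.$$

Applying this at two consecutive steps shows that each step along the cycle multiplies $E$ by a positive factor that is $O(\tau)$.

Choose $\varrho>0$ with $\varrho^2<(1-\eta)(1-2\sigma)$, and fix $\tau$ so small that both factors are less than $\varrho$. Take small trapping neighborhoods $\mathcal C_0,\mathcal C_1$ with disjoint ranges of $w$. By continuity there is $\kappa_0>0$ such that $\mathcal C=\mathcal C_0\cup\mathcal C_1$ is $\varrho$-reducing for $\mathcal K=[0,\kappa_0]$. We may also assume that, for some $\varepsilon'>0$ and all $\kappa\in\mathcal K$, the closed $\varepsilon'$-neighborhood of $\Phi_\kappa(\mathcal C_j)$ lies in $\mathcal C_{1-j}$. Let $\varepsilon_1$ be given by Proposition 4.2 with $\eta_0=\eta$.

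*Step 3: the first iteration.* Let $[w,u]$ come from the cycle point in $\mathcal C_0$, normalized so that $\|u\|=a$. Take

$$x^0=\kappa(w,u),\qquad y^0=0,\qquad \kappa=\min\{a,\ a^3/\bar t\}.$$

Then (4.3) holds with $\varepsilon=a$. The initial state does not depend on $a$. It is regular for small $\kappa$, and $\Phi_0$ sends it to the cycle point in $\mathcal C_1$. For small $a$, Lemma 4.1 shows that the state of $z^+$ is in the interior of $\mathcal C_1$ and that

$$\|\xi^+\|\asymp a,\qquad y_{i1}^+=1+O(a^2),\qquad \|G(z^+)\|=O(a).$$

On the other hand, $h_0\ge1$, since $y^0=0$ and each $\|p(\bar t,s_i^0)\|$ is close to one. By (4.6), the unit step satisfies (2.2) strictly when $a$ is small. For small $a$, condition (4.4) also holds with $j=1$.

Fix such an $a$, and with it $\kappa$. All these conditions remain true for $(x^0,y^0)$ in a neighborhood. By Proposition 4.2(i), the states then alternate between $\mathcal C_1$ and $\mathcal C_0$ forever, with unit steps. Hence $\{x^k\}$ has no limit, and Proposition 4.2(ii) completes the proof. ∎

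In particular, (S) is false for the values $\delta=\gamma=0.5$, $\sigma=0.0005$, $\bar t=0.002$, and $y^0=0$ used in the experiments of [9].

## 6. Applications to facility location.

The planar ESFL problem is to minimize $\sum_i\omega_i\|x-a_i\|$ over $x=(w,u)\in\mathbb R^2$. Suppose that $a_i=(\alpha_i,0)$, and that the total weights on the two sides of an interval $J$ between consecutive points are equal. Let $\varsigma_i$ be the sign of $w-\alpha_i$ on $J$.

Algorithm 2.1 is invariant when the same orthogonal map is applied to $r_i$ and $y_i$. After sign changes, the problem is therefore (4.1) with

$$\kappa=1,\qquad \ell_i=\omega_i\varsigma_i(w-\alpha_i),\qquad c_i=\omega_i.$$

In this section we use Proposition 4.2 with $\mathcal K=\{1\}$, $\eta_0=1/2$, $j=0$, and $\bar t\le1/2$.

**Three points.** For small $\tau>0$, let

$$(\alpha_1,\alpha_2,\alpha_3)=(5\tau,-1,1),\qquad(\omega_1,\omega_2,\omega_3)=(\omega,\ \Omega,\ \Omega+\omega),\qquad \omega=\frac1{608\tau^3},\quad\Omega=\frac{\omega}{1200\tau^3}. \tag{6.1}$$

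**THEOREM 6.1.** *Fix $\sigma\in(0,1/2)$. For every sufficiently small $\tau$ there are $t_*>0$ and a nonempty open set of starting points $(x^0,y^0)$ from which Algorithm 2.1 oscillates on (6.1), for all $\bar t\le t_*$, $\gamma,\delta\in(0,1)$, and $\nu\ge2$.*

*Proof.* Normalize $u=1$, and introduce the coordinates

$$w=\tau(X+5),\qquad \chi_i=10(1+v_i/\omega),\qquad \chi=\chi_1.$$

Let them range over a compact set with $X>0$. Write $D=\tau Y$ and $\hat u=\tau^2Z$. Then

$$\theta_1=\frac{\chi}{10\tau X}\big(1+O(\tau^2)\big),\qquad \theta_{2,3}=1\mp\tau(X+5)+O(\tau^2).$$

The first equations of (4.2) read $\hat v_i=(\hat u-\varsigma_i\theta_iD)/|w-\alpha_i|$. They give

$$\hat v_1=-\frac{\chi Y}{10\tau X^2}+\mathcal O(\tau),\qquad \hat v_{2,3}=\mp\tau Y+\tau^2\big(Z+2(X+5)Y\big)+\mathcal O(\tau^3).$$

Here $\mathcal O(\tau^j)$ stands for $\tau^j$ times an affine function of $(Y,Z)$ whose coefficients are smooth in the coordinates and in $\tau$, up to $\tau=0$. Divide the last two equations of (4.2) by $2\Omega\tau^2$ and $2\Omega\tau$, respectively. They become

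$$Z+2(X+5)Y-\frac{60\chi Y}{X^2}=\mathcal O(\tau),\qquad Y-(X+5)+\frac{3\chi^2}{X^2}+\frac{6\chi^2Y}{X^3}=\mathcal O(\tau).$$

This system is nonsingular at $\tau=0$. The new coordinates are $\hat X=X+Y$ and $\hat\chi_i=10(1+608\tau\hat v_i/Z)$. So wherever $Z\ne0$, the map on states extends smoothly to $\tau=0$. With $B(X)=X^2(X+5)$, the limit has $Z=2Y(30\chi-B(X))/X^2$ and

$$\hat X=X+X\,\frac{B(X)-3\chi^2}{X^3+6\chi^2},\qquad \hat\chi=10-\frac{304\chi}{30\chi-B(X)},\qquad\hat\chi_2=\hat\chi_3=10. \tag{6.2}$$

The map (6.2) exchanges $(X,\chi)=(2,2)$ and $(3,-9)$, where $Z=16$ and $Z=76$, respectively. Its Jacobians in $(X,\chi)$ at these points are

$$\begin{pmatrix}25/8&-3/2\\-19&133/16\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}20/19&2/19\\4/3&32/171\end{pmatrix}.$$

Their product has the characteristic polynomial $\lambda^2-\frac{289}{342}\lambda-\frac{391}{2736}$. This polynomial is positive at $-1$, negative at $0$, and equal to $33/2736>0$ at $1$. Both roots therefore lie in $(-1,1)$. The cycle is attracting and persists for small $\tau>0$.

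Along the cycle, $\chi$ stays away from $10$, so $E\asymp\omega|u|$. Each step thus multiplies $E$ by a factor $\asymp\tau^2$. For small $\tau$, small trapping neighborhoods form a $\varrho$-reducing set with $\varrho^2<(1-2\sigma)/2$. Choose $\varepsilon'$ and $\varepsilon_1$ as in Step 2 of the proof of Theorem 5.2.

Consider the starting points whose state is in the interior of $\mathcal C_0$ and which satisfy $\varepsilon_1/2<\|\xi^0\|<\varepsilon_1$ and $|y_{i1}^0-1|<\varepsilon_1$. They form a nonempty open set, and (4.4) holds on it when $\bar t\le t_*=\min\{1/2,\varepsilon_1^3/4\}$. Proposition 4.2 gives the conclusion. ∎

**Two points.** Finally, let

$$f(x)=\|x+(L,0)\|+\|x-(L,0)\|. \tag{6.3}$$

Here the reduced iteration turns out to be $\zeta\mapsto2\zeta-1/\zeta$, a classical example of a map with an invariant Cantor set [1, Chapter 1]. We transfer its behavior by the usual argument with covering intervals [5].

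**THEOREM 6.2.** *Fix $\sigma\in(0,1/2)$. For every sufficiently large $L$ there is $t_*>0$ such that the following holds for $\bar t\le t_*$, $\gamma,\delta\in(0,1)$, and $\nu\ge2$. Let $\{\epsilon_k\}_{k\ge0}$ be any sequence of signs with no three consecutive terms equal. Then Algorithm 2.1 has an oscillating run on (6.3) whose iterates $x^k=(w^k,u^k)$ satisfy*

$$\epsilon_kw^k\ge\tfrac12\sqrt{L+1}\qquad\text{for all }k.$$

*Proof.* We have $\ell_{1,2}=L\pm w$ and $c_1=c_2=1$. If $\theta_1+\theta_2\ne0$, then (4.2) has the unique solution

$$\hat v_1=-\hat v_2=\frac{\theta_1-\theta_2}2,\qquad D=-L\,\frac{\theta_1-\theta_2}{\theta_1+\theta_2},\qquad \hat u=(w+D)\hat v_1.$$

Thus every image state lies on the curve $\Sigma$ given by $\xi=v_1(w,1,-1)$. Put $\Lambda=L+1$ and $w=\sqrt\Lambda\,\zeta$. On $\Sigma$,

$$\theta_1+\theta_2=\frac{2Lwv_1}{\Lambda^2-w^2},\qquad\theta_1-\theta_2=\frac{2(\Lambda-w^2)v_1}{\Lambda^2-w^2}.$$

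It follows that, on $\Sigma$,

$$\hat\zeta=T(\zeta):=2\zeta-\frac1\zeta,\qquad \hat v_1=\frac{1-\zeta^2}{\Lambda-\zeta^2}\,v_1,\qquad E=L|v_1|\sqrt{(\Lambda+w)^{-2}+(\Lambda-w)^{-2}}.$$

Let $I'=[1/2,3/5]$ and $I''=[4/5,9/10]$. The map $T$ is odd, and

$$T(I')=[-1,-7/15],\qquad T(I'')=[7/20,31/45].$$

Set $I_k=\epsilon_kI'$ if $\epsilon_{k+1}=-\epsilon_k$, and $I_k=\epsilon_kI''$ otherwise. By the assumption on the signs, $T(I_k)$ contains the $1/30$-neighborhood of $I_{k+1}$.

On the part of $\Sigma$ where $|\zeta|\in I'\cup I''$, one step multiplies $E$ by a factor $\asymp1/L$. Fix $L$ large. Then a small compact neighborhood $\mathcal C$ of this part is $\varrho$-reducing with $\varrho^2<(1-2\sigma)/2$. Take $\mathcal C$, and then $\varepsilon'$, so small that every state within $\varepsilon'$ of the image of a state $[w,\xi]\in\mathcal C$ has two properties:

* its $\zeta$-coordinate is within $1/50$ of $T(w/\sqrt\Lambda)$;
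* it belongs to $\mathcal C$ if the absolute value of that coordinate is in $I'\cup I''$.

The second property can be arranged because all images lie on $\Sigma$.

Consider the starting points with $\zeta_0\in I_0$, $\xi^0=a(w^0,1,-1)$, and $y_{i1}^0=1$. They all satisfy (4.4) if first $a$ and then $t_*$ are small. We construct nested compact intervals $P_k\subset I_0$ of values of $\zeta_0$ with three properties. On $P_k$, the states of $z^0,\dots,z^k$ lie in $\mathcal C$; the coordinate $\zeta_l$ lies in $I_l$ for $l\le k$; and $\zeta_k$ maps $P_k$ onto $I_k$.

Take $P_0=I_0$. Given $P_k$, Proposition 4.2(i) shows that $\lambda_0=\dots=\lambda_k=1$ on $P_k$. So $\zeta_{k+1}$ is continuous on $P_k$, and it differs from $T(\zeta_k)$ by at most $1/50$. Its range therefore contains $I_{k+1}$, and some compact subinterval $P_{k+1}$ is mapped onto $I_{k+1}$. On $P_{k+1}$ the state of $z^{k+1}$ lies in $\mathcal C$, by the choice of $\varepsilon'$.

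Any point of $\bigcap_kP_k$ gives a run with the prescribed signs. It oscillates by Proposition 4.2(ii). ∎

Either theorem refutes [9, Theorem 5.1(ii)].

## 7. Conclusions.

For the method of [9], the absence of vanishing norms ensures a quadratic rate if the iterates converge, but it does not ensure that they converge. In particular, the uniqueness assumption in [9, Theorem 4.6(iii)] cannot be removed. For bounded runs that accumulate only at smooth solutions, the best general rate for the residual is linear.

The exponent $\nu=2$ is the exact threshold for convergence of such runs. Below it they converge, but not quadratically. At or above it they can oscillate from an open set of starting points.

Our examples necessarily have nonunique minimizers, and the instance in Theorem 5.2 depends on the parameters of the algorithm. The location examples require a small $\bar t$ and a suitable $y^0$. We have not determined whether an ESFL problem can oscillate with $\bar t=0.002$ and $y^0=0$.

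## REFERENCES

[1] A. F. Beardon, *Iteration of Rational Functions*, Springer, New York, 1991.

[2] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, arXiv:2001.07999, 2020.

[3] C.-P. Lee and S. J. Wright, *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions*, arXiv:2602.10470, 2026.

[4] D.-H. Li, M. Fukushima, L. Qi, and N. Yamashita, *Regularized Newton methods for convex minimization problems with singular solutions*, Comput. Optim. Appl., 28 (2004), pp. 131–147.

[5] T.-Y. Li and J. A. Yorke, *Period three implies chaos*, Amer. Math. Monthly, 82 (1975), pp. 985–992.

[6] M. L. Overton, *A quadratically convergent method for minimizing a sum of Euclidean norms*, Math. Programming, 27 (1983), pp. 34–63.

[7] L. Qi, D. Sun, and G. Zhou, *A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities*, Math. Programming, 87 (2000), pp. 1–35.

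[8] L. Qi, D. Sun, and G. Zhou, *A primal–dual algorithm for minimizing a sum of Euclidean norms*, J. Comput. Appl. Math., 138 (2002), pp. 127–150.

[9] L. Qi and G. Zhou, *A smoothing Newton method for minimizing a sum of Euclidean norms*, SIAM J. Optim., 11 (2000), pp. 389–410.

[10] Q. Rebjock and N. Boumal, *Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions*, arXiv:2303.00096, 2023.

[11] N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg–Marquardt method*, Computing Suppl., 15 (2001), pp. 239–249.

[12] G. Zhou, K. C. Toh, and D. Sun, *Globally and quadratically convergent algorithm for minimizing the sum of Euclidean norms*, J. Optim. Theory Appl., 119 (2003), pp. 357–377.
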